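# Over-Smoothing Characterizes Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregation over compact manifolds (ACM), proposed by Zhou et al., averages the features of neighbouring nodes and rescales the result onto an ellipsoid centred at the origin. The same rule makes sense on any star-shaped surface. We ask which surfaces allow it to keep features apart in a stable way. Known consensus results imply that centred ellipsoids in $\mathbb R^n$, $n\ge3$, do not. We prove that they are the only exceptions among all convex and all $C^1$ star-shaped surfaces. On every other such surface, any prescribed features on any prescribed graph can be held, to any accuracy and at every depth, inside a larger connected regular graph, for an open set of inputs. This covers every $\ell_p$ normalization with $p\ne2$, and arbitrarily small non-ellipsoidal perturbations of the sphere. In particular, almost-global consensus on star boundaries fails in every dimension, even for undirected, unweighted graphs.

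## 1 Introduction

A graph neural network (GNN) repeatedly mixes the feature of each node with those of its neighbours. After many rounds the features tend to coincide, which is called over-smoothing [2,3].

Zhou et al. [1] trace this effect to a property they call *contracted aggregation*, and argue that compactness of the feature space rules that property out. Their method, ACM, follows each averaging step by a radial projection onto
$$\mathcal M_U=\{x\in\mathbb R^n: x^TUx=1\},$$
where the positive definite matrix $U$ is either fixed or learned.

Their compactness argument does not distinguish $\mathcal M_U$ from any other closed surface around the origin. This suggests a question: *for which surfaces can the ACM aggregation hold distinct features stably?* All star-shaped surfaces are topological spheres, so topology cannot decide the matter. One might expect a curvature condition, with nearly round surfaces behaving like the sphere. We show instead that, for $n\geq 3$, every surface works except the surfaces $\mathcal M_U$ themselves.

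The paper makes three contributions.

- We construct stable, full-rank features on every convex or $C^1$ star-shaped surface other than a centred ellipsoid. The graph can contain any given induced subgraph, carrying approximately any given features (Theorem 1).
- We deduce that over-smoothing characterizes centred ellipsoids (Theorem 2).
- We identify the mechanism (Section 5). Off the ellipsoids, the linearized aggregation has an asymmetry, possibly very small. Auxiliary nodes with positive edges can magnify it until they imitate negative edges.

These are existence results about aggregation without feature transformations, the setting of the theory in [1]. The graph depends on the surface. We bound neither its size nor the measure of the open set of inputs.

## 2 Related Work

**Over-smoothing and normalization.** Collapse under repeated graph convolution was analysed in [2,3]. It can be prevented by residual connections or by normalization across nodes [4]. In attention networks it can also be prevented by Euclidean normalization combined with suitable value matrices [5]. We use only positive averaging and one normalization, applied separately at each node.

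**Consensus on surfaces.** Markdahl, Thunberg and Gonçalves [6] proved almost-global consensus for gradient flows on the unit sphere of $\mathbb R^n$, $n\ge3$, over every connected undirected graph. Thunberg and Sidorenko [7] treated the discrete iteration, which is ACM with $U=I$. Markdahl [8] transferred the result for flows to ellipsoids. He also obtained multistability of gradient flows from locally shortest closed curves [9]. Our construction uses no such curve and no gradient structure.

The closest work is by Sidorenko and Thunberg. In [10] they study radial projection onto $\ell_p$ spheres and general star boundaries. They observe consensus in all their simulations, and suggest the conjecture that it occurs for almost every input. In [11] they give counterexamples on the Euclidean spheres of $\mathbb R^2$ and $\mathbb R^3$, using nonsymmetric weights. We treat symmetric weights in all dimensions, and determine exactly which convex or $C^1$ surfaces admit counterexamples.

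**Tools.** We borrow stabilization by diagonal scaling from Fisher and Fuller [12], positive cubature from Tchakaloff's theorem [13], and stress matrices from rigidity theory [14]. Replacing nodes by tightly connected groups is a familiar device for oscillator networks; see [15].

## 3 Preliminaries

**Admissible surfaces.** Let $n\ge2$. Let $N:\mathbb R^n\to[0,\infty)$ be positive away from $0$, with $N(tx)=tN(x)$ for $t\ge0$. Assume that $N$ is convex, or is $C^1$ away from $0$. We call $\mathcal M=\{N=1\}$ an *admissible surface*. Its radial projection is $P(x)=x/N(x)$. Neither symmetry nor strict convexity is assumed.

A point $x\in\mathcal M$ is *regular* if $N$ is differentiable there. At such a point put
$$\nu_x=\nabla N(x),\qquad \Pi_x=I-x\nu_x^T,\qquad T_x=\nu_x^\perp .$$
Since $\nu_x^Tx=1$, the matrix $\Pi_x$ projects onto $T_x$ along $x$. Almost every point is regular, and $\nu_x$ is bounded and continuous on the regular set. For regular $x$ and $t>0$,
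$$P(y)-P(z)=t^{-1}\Pi_x(y-z)+o(|y-z|)\qquad\text{as }y,z\to tx. \tag{1}$$
For convex $N$ these facts follow from almost everywhere differentiability and upper semicontinuity of the subdifferential [16, §§24–25].

**ACM aggregation.** Graphs are finite, simple and undirected. Let $\tilde A$ be the adjacency matrix of $G$ plus the identity, and let $\tilde D$ be the diagonal matrix of its row sums. Fix $\lambda\in(0,1]$. We use either of the two attention-free matrices of [1]:
$$L=(1-\lambda)I+\lambda\tilde D^{-1}\tilde A
\quad\text{or}\quad
L=(1-\lambda)I+\lambda\tilde D^{-1/2}\tilde A\tilde D^{-1/2}. \tag{2}$$
They coincide on regular graphs.

An *embedding* $H$ assigns a column vector $H_u\in\mathcal M$ to each node. Its *orbit* is given by $H^{(0)}=H$ and
$$H^{(k+1)}_u=P\big((LH^{(k)})_u\big),\qquad (LH)_u=\sum_vL_{uv}H_v,$$
as long as no argument of $P$ vanishes. We also write $H^+$ for $H^{(1)}$. The second matrix in (2), with $\lambda=1$ and $\mathcal M=\mathcal M_U$, gives the SGC model of [1].

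An invertible linear map $B$ carries orbits on $\mathcal M$ to orbits on $B\mathcal M$. We may therefore choose linear coordinates freely.

**Matrices.** We write $\operatorname{pos}(B)$ for the number of eigenvalues of $B$ with positive real part, counted with algebraic multiplicity. Small perturbations cannot decrease this number. The matrix is *positive stable* if all its eigenvalues have positive real part. Throughout, $k_0=n(n-1)/2$.

## 4 The Choice-of-Surface Problem

Section 4.1 records the behaviour of ellipsoids. Section 4.2 treats all other surfaces, and Section 4.3 combines the two cases.

### 4.1 Over-smoothing on ellipsoids

**Definition 1.** An embedding is *collapsed* if all its features are equal. An orbit *over-smooths* if $\max_{u,v}|H_u^{(k)}-H_v^{(k)}|\to0$. A fixed point is *stable* if, for each of its neighbourhoods, all orbits starting sufficiently close to it are defined forever and remain in that neighbourhood.

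**Proposition 1.** *Let $\mathcal M=\mathcal M_U$, let $n\ge3$, and let $G$ be connected.*

1. *Every stable fixed point is collapsed.*
2. *For the first matrix in (2) with $\lambda\le2/5$, the orbit of almost every embedding over-smooths.*

This proposition is essentially due to [6,7]. Appendix B.1 adapts it to our setting. It shows that being non-contracted in the sense of [1] does not by itself prevent over-smoothing.

### 4.2 Stable features on every other surface

**Theorem 1.** *Let $\mathcal M\subset\mathbb R^n$ be admissible and not of the form $\mathcal M_U$. Fix $\lambda\in(0,1]$, $\eta>0$, a graph $G_0$, and an embedding $(y_u)$ of $G_0$. There exist a connected regular graph $G$, containing $G_0$ as an induced subgraph, and a nonempty open set of embeddings of $G$ whose orbits have the following properties.*

1. *They are defined for all $k$, and converge geometrically to stable fixed points whose features span $\mathbb R^n$.*
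2. *They satisfy $|H_u^{(k)}-y_u|<\eta$ for all $k\ge0$ and all nodes $u$ of $G_0$.*

The prescribed features need not vary smoothly over $G_0$. Adjacent nodes may point in opposite directions.

### 4.3 The characterization

**Theorem 2.** *Let $\mathcal M\subset\mathbb R^n$ be admissible, with $n\ge3$. Fix $\lambda\in(0,1]$ and either matrix in (2). The following are equivalent.*

- *(a) $\mathcal M=\mathcal M_U$ for some positive definite $U$.*
- *(b) On every connected graph, every stable fixed point is collapsed.*

*For the first matrix with $\lambda\le2/5$, they are also equivalent to:*

- *(c) On every connected graph, the orbit of almost every embedding over-smooths.*

*Proof.* By Proposition 1, (a) implies (b) and (c). If (a) fails, Theorem 1 contradicts both. ∎

## 5 Constructing Stable Aggregations

We first build a weighted network and then turn it into a graph. The proofs are in Appendix B.

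**Firm networks.** A *network* consists of regular points $x_1,\dots,x_m$, possibly repeated, and symmetric weights $w_{ij}\ge0$ with $w_{ii}=0$. It is *balanced* if there are real numbers $\kappa_i$ with $\sum_jw_{ij}x_j=\kappa_ix_i$. Its *stiffness* is then the operator on $\bigoplus_iT_{x_i}$ given by
$$(J\xi)_i=\kappa_i\xi_i-\Pi_{x_i}\sum_jw_{ij}\xi_j .$$

**Definition 2.** A balanced network whose points span $\mathbb R^n$ is *firm* if there are *masses* $d_i>0$ such that
$$\operatorname{pos}(D^{-1}J)\ge m(n-1)-k_0,\qquad\text{where }(D\xi)_i=d_i\xi_i .$$

The allowance of $k_0$ eigenvalues comes from the identity $\sum_{i,j}w_{ij}x_i\wedge x_j=0$. This identity forces $k_0$ neutral directions on every surface. It also prevents drift along them, which gives the following result.

**Proposition 2.** *Take a firm network on an admissible surface, and any graph $G_0$ on a subset of its nodes. For all $\lambda\in(0,1]$ and $\eta>0$, the conclusion of Theorem 1 holds with $y_u=x_u$.*

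**Frames.** Let $K=\{N\le1\}$. Choose coordinates in which $\int_Kxx^T\,dx$ is a multiple of $I$.

**Proposition 3.** *Every finite list of regular points extends to a list $p_1,\dots,p_r$ of regular points for which there are $\mu_i>0$ and $\gamma>0$ with*
$$\sum_i\mu_ip_ip_i^T=I,\qquad \sum_i\mu_i\Pi_i=\gamma I, \tag{3}$$
$$\sum_i\mu_i(p_i^TSp_i)\,p_i\nu_i^T=\frac{2S+(\operatorname{tr}S)I}{n+2}\qquad\text{for all symmetric }S. \tag{4}$$
*Here $\Pi_i=\Pi_{p_i}$ and $\nu_i=\nu_{p_i}$. We can also arrange that $\sum_ic_ip_i=0$ for some vector $c$ with positive entries. If $\mathcal M$ is not a centred ellipsoid, we can further arrange that some $\Pi_i$ is not symmetric.*

We call such a list a *frame*, and such a vector $c$ a *positive dependence*.

**Responses.** Let $\mathcal C=\{\sum_it_i\Pi_i:\text{all }t_i>0\}$. A *response* is a matrix
$$R=(I-\Gamma M)^{-1}\Gamma,\qquad \Gamma,M\in\mathcal C,\quad I-\Gamma M\text{ positive stable}. \tag{5}$$
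It describes how two stable layers of auxiliary nodes move when pushed (Appendix A). Let $\mathcal K$ be the closed convex cone generated by the responses.

On the sphere every response is positive definite, so the auxiliary nodes yield to the push. A single nonsymmetric $\Pi_i$ lets them move against it.

**Proposition 4.** *If some $\Pi_i$ is not symmetric, then $\mathcal K$ contains both $I$ and $-I$.*

Having both signs lets us imitate edges of either sign between the frame points.

**Proposition 5.** *If $\pm I\in\mathcal K$, there is a firm network with distinct nodes $X_1,\dots,X_r$ at $p_1,\dots,p_r$.*

*Proof of Theorem 1.* Approximate the $y_u$ by regular points, and extend these to a frame with a nonsymmetric $\Pi_i$. Propositions 4 and 5 give a firm network containing them. Apply Proposition 2 with a sufficiently small tolerance. ∎

## 6 Examples

**Normalization by an $\ell_p$ norm.** Theorem 1 applies to every $p\in[1,\infty]$ except $p=2$, including the cube and the cross-polytope. For small $\lambda$, its matrix $L$ is symmetric and as diagonally dominant as desired, as required in [10]. Hence the conjecture suggested there fails on each of these spheres.

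**Learning the surface.** Changing $U$, as the model ACM\* of [1] does, only conjugates the aggregation by a linear map. In contrast, Theorem 1 applies to the shifted sphere $\{|x-b|=1\}$ whenever $0<|b|<1$. Thus an arbitrarily small translation destroys property (b).

**The plane.** Take the five-cycle with unit weights, placed at a regular pentagon on the unit circle. Its stiffness is $\cos(2\pi/5)$ times the cycle Laplacian, so it is firm. Proposition 2 then recovers the known multistability of the circle. For $n=2$, therefore, no admissible curve satisfies (b).

## 7 Conclusion

For $n\ge3$, radially normalized aggregation admits stable, non-collapsed features on some connected graph exactly when the admissible surface is not a centred ellipsoid. It remains open how large the graph must be for a given surface, and whether similar states occur on graphs arising from data.

## A Details of the Network

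Fix a frame, place a node $X_i$ at each $p_i$, and let $T=\bigoplus_iT_{p_i}$. For a positive dependence $c$, define $\sigma_c:T\to\mathbb R^n$ and $\pi_c:\mathbb R^n\to T$ by
$$\sigma_c\xi=\sum_ic_i\xi_i,\qquad(\pi_ch)_i=c_i\Pi_ih .$$
We omit the subscript $c$ when it is fixed. Positive vectors such as $a$, $b$ and $\mu$ act diagonally on $T$.

Let $R$ be a response as in (5). By the definition of $\mathcal C$, there are positive vectors $a,b$ with
$$\Gamma=\sum_i\frac{c_i^2}{a_i}\Pi_i=\sigma a^{-1}\pi,\qquad
M=\sum_i\frac{c_i^2}{b_i}\Pi_i=\sigma b^{-1}\pi .$$
For $\varepsilon>0$, the *gadget* for $(c,R)$ adds nodes $Y_i$ and $Z_i$ at $p_i$, with weights
$$w(X_i,Y_j)=\varepsilon c_ic_j+\varepsilon^2a_i\delta_{ij},\qquad
w(Y_i,Z_j)=\varepsilon^2c_ic_j,\qquad
w(X_i,Z_j)=\varepsilon^2b_i\delta_{ij}.$$

The terms $c_ic_j$ contribute zero to each weighted sum of positions, because $\sum_jc_jp_j=0$. The remaining terms join nodes at the same position. Hence the network is balanced. In the order $X,Y,Z$, its stiffness is
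$$\begin{pmatrix}
\varepsilon^2(a+b)&-\varepsilon\pi\sigma-\varepsilon^2a&-\varepsilon^2b\\
-\varepsilon\pi\sigma-\varepsilon^2a&\varepsilon^2a&-\varepsilon^2\pi\sigma\\
-\varepsilon^2b&-\varepsilon^2\pi\sigma&\varepsilon^2b
\end{pmatrix}. \tag{6}$$
When several gadgets share the nodes $X_i$, the network remains balanced and their contributions add.

## B Proofs

### B.1 Proof of Proposition 1

We may assume $U=I$. Put $W=\tilde DL$ for the first matrix in (2), and $W=L$ for the second. Then $W$ is symmetric and nonnegative, and it defines the same aggregation as $L$.

For part 1 we use the trace computation of [6,7]. At a fixed point $x$ we have $(Wx)_i=\rho_ix_i$ with $\rho_i>0$. The derivative of the aggregation there is $I-\rho^{-1}J$, where
$$(J\xi)_i=\rho_i\xi_i-\Pi_{x_i}(W\xi)_i$$
is symmetric on the tangent space. Put $t_{ij}=x_i^Tx_j$ and $\xi_i^a=\Pi_{x_i}e_a$. Since $\rho_i=\sum_jW_{ij}t_{ij}$ and $\operatorname{tr}(\Pi_{x_i}\Pi_{x_j})=n-2+t_{ij}^2$,
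$$\sum_{a=1}^n\langle\xi^a,J\xi^a\rangle=-\sum_{i,j}W_{ij}(1-t_{ij})(n-2-t_{ij}).$$
If $x$ is not collapsed, some edge has $t_{ij}<1$, so the sum is negative. Then $J$, and hence $\rho^{-1}J$, has a negative eigenvalue. The derivative has an eigenvalue greater than one, so $x$ is not stable.

In part 2 we have $W_{ii}=1+(1-\lambda)\deg i$ and $\sum_{j\ne i}W_{ij}=\lambda\deg i$. Thus $W_{ii}>\sqrt2\sum_{j\ne i}W_{ij}$. Under this condition, for $n\ge3$ and symmetric weights on a connected graph, [7, Theorem 1] states that the inputs converging to a non-collapsed fixed point form a null set. It remains to show that every orbit converges.

The matrix $W$ is positive definite, and $H^+$ maximizes $\langle\,\cdot\,,WH\rangle$ over embeddings. Hence $\phi(H)=\langle H,WH\rangle$ satisfies
$$\phi(H^+)-\phi(H)\ge\lambda_{\min}(W)\,|H^+-H|^2 .$$
Subtract $\sum_iH_i^T(WH)_i\,(|H_i|^2-1)$ from $\phi$. The resulting polynomial, again called $\phi$, has the same values on embeddings. Its gradient there has components
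$$2\Pi_{H_i}(WH)_i=2|(WH)_i|\,\Pi_{H_i}(H_i^+-H_i).$$
So, for a constant $c_0>0$,
$$\phi(H^+)-\phi(H)\ge c_0\,|\nabla\phi(H)|\,|H^+-H|,$$
and $\phi(H^+)=\phi(H)$ implies $H^+=H$. A bounded sequence satisfying these two conditions for an analytic function converges [17, Theorem 3.2]. By continuity its limit is a fixed point. ∎

### B.2 Proof of Proposition 2

**Step 1: unit masses.** By perturbing and rescaling, we may take the masses $d_i$ to be integers. Replace node $i$ by $d_i$ copies at $x_i$. Join copies of distinct nodes $i,j$ with weight $w_{ij}/(d_id_j)$, and distinct copies of the same node with weight $\beta$.

The new network is balanced. On vectors constant over each group of copies, its stiffness acts as $D^{-1}J$. On vectors supported in group $i$ with sum zero, it acts as the scalar $\kappa_i/d_i+\beta d_i$, which is positive for large $\beta$. Thus the new network is firm with unit masses. We keep the notation $m,x_i,w,J$ for it, and identify each node of $G_0$ with one of its copies.

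**Step 2: the linearization.** Let $\Delta=\Delta(w)$ be the weighted Laplacian. For a small rational $\tau>0$, put $W=I-\lambda\tau\Delta$. Then
$$(Wx)_i=\rho_ix_i,\qquad\rho_i=1-\lambda\tau(\Delta_{ii}-\kappa_i)>0.$$
On $(\mathbb R^n)^m$, the derivative of $z\mapsto P(Wz)$ at $x$ is
$$(F\xi)_i=\rho_i^{-1}\Pi_{x_i}(W\xi)_i .$$
The map $F$ takes values in $\bigoplus_iT_{x_i}$, and on that space it equals $I-\lambda\tau\rho^{-1}J$. As $\tau\to0$ we have $\rho^{-1}J\to J$. For small $\tau$, therefore, $F$ has at least $mn-k_0$ eigenvalues in the open unit disc.

Define $\Lambda\xi=\sum_i\rho_ix_i\wedge\xi_i$. Since the $x_i$ span $\mathbb R^n$, the map $\Lambda$ is onto $\bigwedge^2\mathbb R^n$, which has dimension $k_0$. The symmetry of $W$ gives
$$\Lambda F\xi=\sum_{i,j}W_{ij}\,x_i\wedge\xi_j=\Lambda\xi .$$
So $F$ preserves $\ker\Lambda$ and induces the identity on the quotient. By the eigenvalue count, its spectral radius on $\ker\Lambda$ is less than one. Choose a norm on $\ker\Lambda$ in which $F$ is a contraction, and extend it to the whole space. Then, for some $\theta<1$,
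$$\|F\xi\|\le\theta\|\xi\|+C|\Lambda\xi|\qquad\text{for all }\xi. \tag{7}$$

Let $C_0$ bound all the numbers $|\Delta_{ii}-\kappa_i|$ and $2\|\Pi_{x_i}\|_2(\Delta_{ii}+1)$. We fix $\tau$ small enough that also $2C_0\tau<1$. Then
$$q:=\frac{1-\lambda+C_0\lambda\tau}{1-C_0\lambda\tau}<1 .$$

**Step 3: the graph.** Take symmetric rational weights $w'$ close to $w$, with $w'_{ij}>0$ for all $i\ne j$. Put
$$Q=I-\tau\Delta(w'),\qquad W'=(1-\lambda)I+\lambda Q .$$
The matrix $Q$ is symmetric and stochastic. Its entries lie in $(0,1)$, and $Q_{ii}>1/2$. Choose an even integer $s$ such that $sQ$ is integral.

The graph $G$ has classes $V_1,\dots,V_m$, each a copy of $\mathbb Z/s\mathbb Z$. Inside $V_i$ place any $(sQ_{ii}-1)$-regular graph, which exists because $s$ is even. For $i<j$, choose a set $S_{ij}$ of $sQ_{ij}$ residues, and join $u\in V_i$ to $v\in V_j$ when $v-u\in S_{ij}$. We are free to decide whether $0\in S_{ij}$. We do so in such a way that the vertices labelled $0$ in the relevant classes induce $G_0$.

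Every closed neighbourhood has $s$ elements, so $G$ is regular. Each class is connected because $Q_{ii}>1/2$, and any two classes are joined. Hence $G$ is connected.

**Step 4: nonlinear estimates.** Let $H^*$ equal $x_i$ on $V_i$, and let $\|\cdot\|_\infty$ be the largest Euclidean norm over the nodes. For an embedding $H$, let $\bar H\in(\mathbb R^n)^m$ be its vector of class means, and put
$$\delta(H)=\overline{H^+}-\bar H,\qquad
\operatorname{osc}(H)=\max_i\max_{u,v\in V_i}|H_u-H_v| .$$
All constants below are independent of $w'$ and $s$.

Fix a small $\omega>0$. Suppose that $\|H-H^*\|_\infty\le\varrho$ and $|w'-w|\le\varrho$, where $\varrho\le\omega$. Since $P$ is locally Lipschitz, $H^+$ is within $C\varrho$ of $H^*$. We take $\varrho$ so small that the error in each use of (1) below is at most $\omega|y-z|$.

Let $u,v\in V_i$. Their closed neighbourhoods have equally many vertices in each class, and share at least $s(2Q_{ii}-1)$ vertices. Pairing the remaining vertices within classes gives
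$$(LH)_u-(LH)_v=(1-\lambda)(H_u-H_v)+\lambda e,\qquad |e|\le2(1-Q_{ii})\operatorname{osc}(H).$$
Since $P$ fixes $H_u$ and $H_v$, (1) shows that $\Pi_{x_i}(H_u-H_v)$ differs from $H_u-H_v$ by at most $\omega\operatorname{osc}(H)$. Also $|\Pi_{x_i}e|\le C_0\tau\operatorname{osc}(H)$. Applying (1) at $\rho_ix_i$, we obtain
$$\operatorname{osc}(H^+)\le(q+C\omega)\operatorname{osc}(H). \tag{8}$$

For $u\in V_i$ we have $|(LH)_u-(W'\bar H)_i|\le\operatorname{osc}(H)$. Hence
$$\overline{H^+}=P(W'\bar H)+O(\operatorname{osc}(H)). \tag{9}$$
Subtract (9) from the same equation for $H^+$, and use (1) and (8). This gives
$$\delta(H^+)=F\delta(H)+O\big(\omega\|\delta(H)\|+\operatorname{osc}(H)\big). \tag{10}$$

The symmetry of $W'$ gives the exact identity
$$0=\sum_i\bar H_i\wedge(W'\bar H)_i
=\sum_iN\big((W'\bar H)_i\big)\;\bar H_i\wedge\big(P(W'\bar H)_i-\bar H_i\big).$$
Here $N((W'\bar H)_i)\bar H_i=\rho_ix_i+O(\omega)$. By (9), it follows that
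$$|\Lambda\delta(H)|\le C\big(\omega\|\delta(H)\|+\operatorname{osc}(H)\big).$$
Combining this with (7) and (10) yields
$$\|\delta(H^+)\|\le(\theta+C\omega)\|\delta(H)\|+C\operatorname{osc}(H). \tag{11}$$

**Step 5: convergence.** Choose $\omega$ so that $q+C\omega<1$ and $\theta+C\omega<1$. By (8) and (11), for large $C_1$ the continuous function $\mathcal E=\|\delta\|+C_1\operatorname{osc}$ satisfies
$$\mathcal E(H^+)\le\theta_1\mathcal E(H),\qquad\theta_1<1,$$
on the $\varrho$-ball around $H^*$. On that ball we also have
$$\|H^+-H\|_\infty\le C\mathcal E(H),\qquad
\mathcal E(H)\le C\big(\|H-H^*\|_\infty+|w'-w|\big).$$
Thus an orbit travels a total distance of at most $C\mathcal E(H^{(0)})/(1-\theta_1)$, up to and including any first exit from the ball.

Shrink $\varrho$ so that $\varrho<\eta$ and every $\varrho$-perturbation of the $x_i$ spans $\mathbb R^n$. Now choose $w'$ sufficiently close to $w$. Every orbit starting in a sufficiently small open ball around $H^*$ then stays within $\varrho/2$ of $H^*$. It converges geometrically to a fixed point $H^\infty$ with $\mathcal E(H^\infty)=0$. Since $\mathcal E$ is continuous, the same bound on total distance shows that $H^\infty$ is stable. ∎

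### B.3 Proof of Proposition 3

Write $\int_Kxx^T\,dx=\alpha I$. Let $\mu$ be surface measure on $\mathcal M$ divided by $|\nu_x|$. The body $K$ has Lipschitz boundary, so the divergence theorem gives
$$\int_{\mathcal M}V\nu_x^T\,d\mu=\int_KDV\,dx$$
for every smooth vector field $V$.

First take $V=x_ax_bx$ and take traces. Then take $V=x$, and finally $V=(x^TSx)x$. We get
$$\int xx^Td\mu=(n+2)\alpha I,\qquad
\int\Pi_x\,d\mu=(n-1)\operatorname{vol}(K)\,I,$$
$$\int(x^TSx)\,x\nu_x^T\,d\mu=\alpha\big(2S+(\operatorname{tr}S)I\big).$$
After dividing $\mu$ by $(n+2)\alpha$, these are the integral forms of (3) and (4).

To pass to finite sums, put $f(x)=(xx^T,\ \Pi_x,\ x\otimes x\otimes x\otimes\nu_x)$. We claim that $\int f\,d\mu$ lies in the relative interior of the convex cone generated by the values of $f$. Otherwise some linear functional $\ell$ would satisfy
$$\ell\circ f\ge0,\qquad \ell\circ f\not\equiv0,\qquad \int\ell\circ f\,d\mu\le0.$$
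This is impossible, because $f$ is continuous on the regular set and $\mu$ has full support. For prescribed points $y_j$ and small $t>0$, the vector $\int f\,d\mu-t\sum_jf(y_j)$ therefore still lies in the cone. Writing it as a finite positive combination proves (3) and (4).

We may add to the prescribed list $n+1$ regular points whose convex hull contains $0$ in its interior. Then $-\sum_ip_i$ is a nonnegative combination of these points, which gives a positive dependence.

Finally, suppose that $\Pi_x$ is symmetric at every regular point. Then $\nu_x$ is parallel to $x$. The locally Lipschitz function $N(x)/|x|$ has zero gradient almost everywhere on the connected set $\mathbb R^n\setminus\{0\}$, so it is constant. Hence $\mathcal M$ is a centred sphere in the present coordinates, and a centred ellipsoid in the original ones. On any other surface, we add a point with nonsymmetric $\Pi_x$ to the prescribed list. ∎

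### B.4 Proof of Proposition 4

Let $E$ be the linear span of the $\Pi_i$. The cone $\mathcal C$ is open in $E$, and it contains $I$ by (3). Taking $\Gamma=I$ and $M=I/2$ in (5) shows that $I\in\mathcal K$.

The space $E$ contains each $p_i\nu_i^T=I-\Pi_i$. By (4), it contains every symmetric matrix. Since some $\Pi_i$ is not symmetric, it also contains an antisymmetric matrix $\Omega\ne0$.

We use the following observation. Let $\Gamma$ be symmetric and so close to $I$ that $\Gamma,\Gamma^{-1}\in\mathcal C$. Then
$$B\in E,\quad\Gamma B\text{ positive stable}\quad\Longrightarrow\quad B^{-1}\in\mathcal K. \tag{12}$$
Indeed, $M=\Gamma^{-1}-hB$ lies in $\mathcal C$ for small $h>0$. We have $I-\Gamma M=h\Gamma B$, and the response is $h^{-1}B^{-1}$.

Choose an orthonormal basis with $e_1^T\Omega e_2\ne0$. In this basis, every $2\times2$ matrix is the upper left block of an element of $E$. For small $g\ne0$, put
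$$\Gamma_1=\begin{pmatrix}1&g\\g&1\end{pmatrix},\qquad
B_1=\begin{pmatrix}-1&3/g\\0&-1\end{pmatrix},\qquad
\Gamma=\Gamma_1\oplus I_{n-2}.$$
The matrix $\Gamma_1B_1$ has trace $1$ and determinant $1-g^2$, so it is positive stable.

Choose $B_0\in E$ with upper left block $B_1$, and put $B(t)=B_0+t(0\oplus I_{n-2})\in E$. As $t\to\infty$,
$$t^{-1}\Gamma B(t)\to0\oplus I_{n-2},\qquad
t^{-(n-2)}\det(\Gamma B(t)-zI)\to\det(\Gamma_1B_1-zI),$$
the latter locally uniformly in $z$. So $n-2$ eigenvalues of $\Gamma B(t)$ are $t(1+o(1))$. By Hurwitz's theorem, the other two tend to those of $\Gamma_1B_1$. Hence (12) applies to $B(t)$ for large $t$.

Block inversion gives $B(t)^{-1}\to B_1^{-1}\oplus0$. Since $\mathcal K$ is closed,
$$\begin{pmatrix}-1&-3/g\\0&-1\end{pmatrix}\oplus0\ \in\ \mathcal K .$$
Averaging the results for $g$ and $-g$ gives $-(e_1e_1^T+e_2e_2^T)\in\mathcal K$.

Orthonormal pairs with $e_1^T\Omega e_2\ne0$ are dense, so this conclusion holds for every orthonormal pair. Summing over all pairs from one orthonormal basis gives $-(n-1)I\in\mathcal K$. ∎

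### B.5 Proof of Proposition 5

We need a standard fact about separated time scales, as in [12].

**Lemma 1.** *Let $B=(B_{ij})_{i,j=1}^2$ be a block matrix whose block $B_{22}$ is positive stable and of size $h$. Let $S=B_{11}-B_{12}B_{22}^{-1}B_{21}$. For large $t$,*
$$\operatorname{pos}\begin{pmatrix}B_{11}&B_{12}\\tB_{21}&tB_{22}\end{pmatrix}\ge h+\operatorname{pos}(S).$$

*Proof.* Dividing the matrix by $t$ shows that $h$ of its eigenvalues are asymptotic to $t$ times those of $B_{22}$. Its characteristic polynomial, divided by $t^h$, converges locally uniformly to $\det B_{22}\,\det(S-zI)$. Hence the remaining eigenvalues converge to those of $S$. ∎

**Step 1: one gadget.** The block of (6) on the auxiliary nodes is $\varepsilon^2\mathcal A$, where
$$\mathcal A=\begin{pmatrix}a&-\pi\sigma\\-\pi\sigma&b\end{pmatrix}.$$
Its Schur complement on $Y$ is $a-\pi M\sigma$. The nonzero eigenvalues of $a^{-1}\pi M\sigma$ are those of $\sigma a^{-1}\pi M=\Gamma M$. Hence $I-a^{-1}\pi M\sigma$ is positive stable. By Lemma 1, $\mathcal A$ becomes positive stable after division by the masses $a$ on $Y$ and $b/t$ on $Z$, for large $t$.

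If $(a-\pi M\sigma)\xi=\pi h$, then $\sigma\xi=\Gamma(h+M\sigma\xi)$, so $\sigma\xi=Rh$. Thus $\sigma(a-\pi M\sigma)^{-1}\pi=R$. The $YY$ block of $\mathcal A^{-1}$ is $(a-\pi M\sigma)^{-1}$. It follows that the Schur complement of (6) on $X$ is
$$-\pi_cR\sigma_c+O(\varepsilon). \tag{13}$$

**Step 2: the target stiffness.** Define a symmetric $r\times r$ matrix $\Sigma$ and an operator $J_*$ on $T$ by
$$\Sigma_{ij}=\mu_i\delta_{ij}-\mu_i\mu_j\,p_i^Tp_j,\qquad
(J_*\xi)_i=\Pi_i\sum_j\Sigma_{ij}\xi_j .$$
We claim that
$$\operatorname{pos}(\mu^{-1}J_*)=\dim T-k_0 . \tag{14}$$

Write $\mu^{-1}J_*=I-\varphi\psi$, where
$$\psi\xi=\sum_j\mu_j\xi_jp_j^T\in\mathbb R^{n\times n},\qquad(\varphi B)_i=\Pi_iBp_i .$$
Apart from the eigenvalue $1$, the operators $I-\varphi\psi$ and $\Phi=I-\psi\varphi$ have the same eigenvalues, with the same multiplicities. By (3),
$$\Phi(B)=\sum_i\mu_i(\nu_i^TBp_i)\,p_ip_i^T .$$
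This matrix is symmetric. For symmetric $S$, (4) gives
$$\operatorname{tr}\big(S\,\Phi(B)\big)=\frac{2\operatorname{tr}(BS)+\operatorname{tr}B\,\operatorname{tr}S}{n+2}.$$
Therefore
$$\Phi(B)=\frac{B+B^T+(\operatorname{tr}B)I}{n+2}.$$
So $\Phi$ equals $0$ on the $k_0$-dimensional space of antisymmetric matrices, $2/(n+2)$ on traceless symmetric matrices, and $1$ on multiples of $I$. This proves (14).

**Step 3: realizing the target.** By (3), every column of $\Sigma$ lies in the space $\{c:\sum_ic_ip_i=0\}$. This space contains a positive vector, so it has a basis of positive vectors. Since $\Sigma$ is symmetric, it is a linear combination of matrices
$$cc'^T+c'c^T=(c+c')(c+c')^T-cc^T-c'c'^T,$$
with $c,c'$ in this basis. Hence $J_*$ is a real linear combination of operators $\pi_c\sigma_c$, where each $c$ is a positive dependence.

By hypothesis, both $I$ and $-I$ are limits of positive combinations of responses. Positive coefficients can be absorbed by rescaling $c$. We can therefore approximate $J_*$ arbitrarily well by finite sums
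$$J_1=-\sum_l\pi_{c^{(l)}}R_l\,\sigma_{c^{(l)}},$$
where the $c^{(l)}$ are positive dependences and the $R_l$ are responses. By (14), we may fix such a sum with $\operatorname{pos}(\mu^{-1}J_1)\ge\dim T-k_0$.

Attach one gadget for each pair $(c^{(l)},R_l)$ to the nodes $X_i$. Give $X_i$ the mass $\mu_i$, and give the auxiliary nodes the masses from Step 1. Distinct gadgets have no edges between their auxiliary nodes. So the whole auxiliary block, divided by its masses, is positive stable.

By (13), the Schur complement on $X$, divided by the masses, is $\mu^{-1}J_1+O(\varepsilon)$. Fix $\varepsilon$ so small that this operator has at least $\dim T-k_0$ eigenvalues with positive real part. Finally, divide all auxiliary masses by a large common factor. By Lemma 1, all but at most $k_0$ eigenvalues of $D^{-1}J$ then have positive real part. The positions span $\mathbb R^n$ by (3), so the network is firm. ∎
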